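# Causal Fairness with Hidden Confounders: Testing the Graph and Bounding the Effect Are Undecidable for Continuous Attributes

Claude

*Autonomous unpublished manuscript*

## Abstract

A fairness guarantee under an imperfectly known causal graph rests on two computations: deciding which graphs can have produced the data, and bounding the effect of the sensitive attribute over the models that remain. Both are solvable in principle when all attributes are finite-valued. We prove that neither is solvable by any algorithm for nonparametric models with hidden confounders and continuous attributes, even when the distribution is an exactly known histogram. First, there is a fixed graph with six attributes, two of them continuous, on which no algorithm distinguishes the histograms the graph generates from those at total variation distance at least $1-\varepsilon$ from everything it generates. Second, on a fixed graph with seven attributes, and for every positive histogram it generates, no algorithm distinguishes decision trees with worst-case counterfactual unfairness at most $\varepsilon$ from those with at least $1-\varepsilon$. The same holds for interventional unfairness, with $1/2-\varepsilon$ in place of $1-\varepsilon$. Third, we locate a threshold. Testing a graph against a positive histogram is a linear program if each attribute has at most one hidden parent, and can be undecidable if two are allowed. The negative results reduce from $\mathrm{MIP}^*=\mathrm{RE}$, although every causal model involved is classical.

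## Introduction

Counterfactual fairness (Kusner et al. 2017) and interventional fairness ask how a prediction would respond to a change of the sensitive attribute. Both depend on a causal graph, which is seldom known. Recent methods therefore use a Completed Partially Directed Acyclic Graph (CPDAG), which represents the graphs that fit the data (Zuo et al. 2022, 2024). Su et al. (2026) make this a general program: find the graphs consistent with the data, bound the unidentifiable fairness violation, and train against the worst case.

A CPDAG presumes that no common cause is hidden. In applications, confounders such as family background go unrecorded, and attributes such as income are continuous. We ask whether the program can be carried out in this setting without loss. The available tools fall into two categories.

1) *Finite-domain methods* are complete. Hidden variables can be given finite ranges of known size (Rosset, Gisin, and Wolfe 2018; Zhang, Tian, and Bareinboim 2022). Testing a graph and computing sharp bounds are then decidable problems about polynomials (Geiger and Meek 1999; Duarte et al. 2024). The inflation hierarchy eventually refutes every incompatible distribution (Navascués and Wolfe 2020). For finite domains there are also fairness bounds under confounding (Wu et al. 2019) and a complete identification algorithm for equivalence classes (Park and Lee 2026).

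2) *Continuous-domain methods* optimize over restricted families of mechanisms (Kilbertus, Kusner, and Silva 2020; Padh et al. 2023), or obtain consistency under Lipschitz conditions (Tan, Blanchet, and Syrgkanis 2024). Binning the attributes is not a substitute, because it adds constraints that continuous models need not satisfy. For example, the instrumental inequalities disappear when the treatment is continuous (Gunsilius 2021).

We show that the second category can never be made complete for unrestricted mechanisms. Our **contributions** are as follows.

- **Testing the Graph.** On one six-attribute graph with three hidden confounders and two continuous attributes, compatibility with a given histogram is undecidable, with a total variation gap arbitrarily close to 1 (Theorem 1). The hard instances satisfy every conditional independence that the graph implies.
- **Bounding the Effect.** On one seven-attribute graph with hidden confounders and continuous features, worst-case unfairness cannot be approximated, whichever positive compatible histogram is observed (Theorem 2). This already holds for the average treatment effect, which involves no cross-world quantity.
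- **No Complete Certificates.** On these graphs, every sound refutation or auditing procedure fails almost completely on some input (Corollary 1).
- **A Threshold.** For positive histograms, compatibility reduces to linear programming if each attribute has at most one hidden parent. Two hidden parents suffice for undecidability (Theorem 3).

These results differ from earlier impossibility theorems. The hardness of conditional independence testing (Shah and Peters 2020) is caused by sampling, whereas our distributions are known exactly. The undecidability of conditional independence implication (Li 2023; Kühne and Yashfe 2022) concerns unspecified distributions on arbitrarily many variables, whereas our graph is fixed and the distribution is given.

Our source of undecidability is the theorem $\mathrm{MIP}^*=\mathrm{RE}$ (Ji et al. 2020). The closest precedent for our simulation is due to Burton (2021), who represents quantum strategies by measure-preserving transformations. We also borrow masking by random group elements from Kilian (1988), and Fourier decoding from Håstad (2001) and its entangled version (Vidick 2016). The new step is to make one causal graph and one histogram enforce the structure of an entangled game.

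## Preliminaries

### Structural Causal Model

A graph $\mathcal G$ is a directed acyclic graph whose nodes are observed attributes and hidden confounders. Hidden confounders have no parents. A structural causal model (SCM) on $\mathcal G$ makes each attribute a measurable function of its parents and a private noise (Pearl 2009). Confounders and noises are mutually independent, with arbitrary distributions on standard Borel spaces. We write $\mathcal P(\mathcal G)$ for the set of observed distributions of such models, and call its members *compatible* with $\mathcal G$.

An attribute is either finite-valued or *continuous*, with values in $[0,1)$. Given an integer $N$, write a continuous attribute as $V=(C+W)/N$, with *cell* $C\in\{0,\dots,N-1\}$ and *remainder* $W\in[0,1)$. A finite-valued attribute is its own cell.

**Definition 1** (Histogram). *A distribution is a histogram if, for some $N$, the joint law of the cells is a table of positive rational numbers, and the remainders are uniform and independent of each other and of the cells.*

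A histogram is thus a finite object that can be given to an algorithm.

### Counterfactual and Interventional Fairness

Let $S\in\{0,1\}$ be the sensitive attribute. Let $\hat Y=h(\cdot)\in\{0,1\}$ be the output of a decision tree with rational thresholds.

**Definition 2** (Worst-case unfairness). *For $P\in\mathcal P(\mathcal G)$, let*

$$\begin{aligned}\Delta_{\rm cf}(h)&=\sup\ \max_{s\ne s'}\big|P(\hat Y_{S\leftarrow s}=1\mid S=s')-P(\hat Y=1\mid S=s')\big|,\\ \Delta_{\rm int}(h)&=\sup\ \big|P(\hat Y_{S\leftarrow 1}=1)-P(\hat Y_{S\leftarrow 0}=1)\big|,\end{aligned}$$

*where the suprema range over all SCMs on $\mathcal G$ that generate $P$.*

The first quantity is the sharp bound on the violation considered by Su et al. (2026), for the empty context. The second is the sharp bound on the absolute average treatment effect.

### Entangled Games

In a two-player game, the players receive questions $x,y\in[k]$ and return answers $a,b\in[m]$. A fixed rule says which answer pairs win for each $(x,y)$. A strategy consists of a unit vector $\xi\in\mathbb C^d\otimes\mathbb C^d$ and projective measurements $\{\Pi^x_a\}$ and $\{\Pi'^y_b\}$. It answers according to

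$$q(a,b\mid x,y)=\|(\Pi^x_a\otimes\Pi'^y_b)\xi\|^2 .$$

The *value* of the game is the supremum of the winning probability over all $d$ and all strategies. General measurements on a tensor product of arbitrary Hilbert spaces give the same supremum. To see this, approximate the state by one of finite Schmidt rank, compress the measurements, and apply Naimark dilation.

We use two known theorems.

- **Fact 1** (Ji et al. 2020). There is a computable map from Turing machines to games. The value is 1 if the machine halts and at most $1/2$ otherwise.
- **Fact 2** (Yuen 2016). If a game has value $1-\gamma<1$ and $s$-bit answers, its $j$-fold parallel repetition has value at most $c\,s\,\gamma^{-17}j^{-1/4}\log j$ for $j\ge 2$, where $c$ is universal.

**Lemma 1.** *For every $\delta>0$ there is a computable map from Turing machines to games with independent uniform questions. The value is 1 if the machine halts and at most $\delta$ otherwise.*

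*Proof.* In the game of Fact 1, draw the questions independently and uniformly, and accept automatically on pairs outside the original support. Value 1 is preserved. Value at most $1/2$ becomes value at most $1-1/(2k^2)$. Now repeat in parallel as often as Fact 2 requires. ∎

Natarajan and Zhang (2023) obtain independent questions efficiently; we do not need efficiency.

## The Proposed Reduction

### Overview

```
A ───> J ───> M <─── K <─── B
       ^      ^      ^
       U1     U3     U2
        \     |     /
         v    v    v
              R
```

Figure 1: The graph $\mathcal H$, in which $U_1,U_2,U_3$ are hidden. The graph $\mathcal H_S$ adds the sensitive attribute $S$, the edge $S\to R$, and a hidden confounder $U_4$ of $S$ and $R$.

After private noises are absorbed into the confounders, a model on $\mathcal H$ has the form

$$J=f_J(A,U_1),\quad K=f_K(B,U_2),\quad M=f_M(J,K,U_3),\quad R=f_R(U_1,U_2,U_3),\tag{1}$$

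with $A,B,U_1,U_2,U_3$ independent.

Suppose the data show that $J$ is independent of $A$. The graph says that $U_1$ is also independent of $A$. Yet the pair $(J,U_1)$ may depend on $A$, as a ciphertext and its key do. Each value of $A$ therefore determines an operator from functions of $U_1$ to functions of $J$, and the same holds for $B$. The dependence between $M$ and $R$ passes through the tensor product of these two operators. Since $J$ and $K$ are continuous, their dimension is unbounded. This is the structure of an entangled strategy.

To make this precise, let $J,K$ be continuous. Let $A,B,M,R$ take values in finite sets $\mathcal A,\mathcal B,\mathcal M,[n]$. Let $\nu$ be the law under which $A,B,J,K,M$ are independent and uniform.

A *table* $t$ assigns to each $(\alpha,\beta)\in\mathcal A\times\mathcal B$ a distribution on $\mathcal M\times[n]$ with uniform marginals. Under the distribution $P_t$, the attributes $A,B$ are independent and uniform, $(M,R)$ follows $t$, and $J,K$ are uniform and independent of each other and of $(A,B,M,R)$. We call $t$ *realizable* if $P_t\in\mathcal P(\mathcal H)$. A *target* is a function $\phi:\mathcal A\times\mathcal B\times\mathcal M\to[n]$, which $R$ tries to guess.

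**Proposition 1.** *For every $\varepsilon\in(0,1)$ and $n\ge2$, there is an algorithm that maps a Turing machine to a finite list of targets, each with its alphabets, with the following properties.*

1. *If the machine halts, then $P_t(R=\phi(A,B,M))\ge1-\varepsilon$ for some listed $\phi$ and some realizable $t$.*
2. *If it does not halt, then for every listed $\phi$ and every $Q\in\mathcal P(\mathcal H)$ there is an event $\Omega$, determined by $(A,B,J,K,M)$, such that*
$$\nu(\Omega)\ge1-\varepsilon\qquad\text{and}\qquad Q\big(\Omega,\ R=\phi(A,B,M)\big)\le 1/n+\varepsilon .$$

Part 2 makes no assumption on the marginals of $Q$. We first draw the consequences of Proposition 1 and then prove it.

### Testing the Graph

**Theorem 1.** *Fix $\varepsilon\in(0,1)$. Let $J,K$ be continuous and $A,B,M,R$ finite-valued, with alphabets that are part of the input. No algorithm, given a histogram $P$, distinguishes between:*

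1. *$P\in\mathcal P(\mathcal H)$;*
2. *$P$ has total variation distance at least $1-\varepsilon$ from every member of $\mathcal P(\mathcal H)$.*

*This remains true for inputs that satisfy every conditional independence implied by $\mathcal H$.*

To obtain exact compatibility with a rational input, we need some room around the uniform table $t_0$.

**Lemma 2.** *The realizable tables form a convex set. Within the affine hull of all tables, this set contains a ball around $t_0$ whose radius can be computed from the alphabets.*

*Proof.* Given two realizing models, run both with the same $(A,B)$ and independent confounders. Let $J$ carry both of its versions, by interleaving digits, and likewise $K$. Add to $U_3$ a coin that tells $M$ and $R$ which model to follow. This realizes the mixture of the two tables.

For the ball, fix sign functions $\chi:\mathcal A\to\{\pm1\}$ and $\chi':\mathcal B\to\{\pm1\}$. Fix also distinct $c_+,c_-\in\mathcal M$ and distinct $l_+,l_-\in[n]$. Let each $U_i$ contain a fair sign $\sigma_i$, and let $U_3$ also contain a uniform pair $(c,l)$.

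The first binary digit of $J$ encodes $\sigma_1\chi(A)$, and that of $K$ encodes $\sigma_2\chi'(B)$. Their other digits are fresh. If $(c,l)\notin\{c_\pm\}\times\{l_\pm\}$, set $(M,R)=(c,l)$. Otherwise $M$ outputs $c_\pm$ according to the sign $\sigma_3\cdot\sigma_1\chi(A)\cdot\sigma_2\chi'(B)$, and $R$ outputs $l_\pm$ according to $\sigma_1\sigma_2\sigma_3$.

Because of $\sigma_3$, the pair $(J,K)$ is independent of $(A,B,M,R)$. The model therefore realizes

$$t_0+\frac{\chi(\alpha)\chi'(\beta)}{n|\mathcal M|}\,(e_{c_+}-e_{c_-})\otimes(e_{l_+}-e_{l_-}).$$

These finitely many rational perturbations are closed under negation. They span all arrays with zero row and column sums for each $(\alpha,\beta)$. Their convex hull thus contains a ball of computable radius. ∎

*Proof of Theorem 1.* Apply Proposition 1 with $\varepsilon'=\varepsilon/6$ and $n\ge6/\varepsilon$. For each listed $\phi$, let $\rho$ be the radius from Lemma 2. Compute a finite set of rational tables such that every table is approximated by one of them, both within $\varepsilon'\rho/2$ in norm and within $\varepsilon'$ in total variation. Keep those $t$ that have positive entries and satisfy $P_t(R=\phi)\ge1-3\varepsilon'$. Each kept $P_t$ is a histogram.

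Suppose the machine halts, and let $t^*$ be the table from Proposition 1. By Lemma 2, every table within $\varepsilon'\rho/2$ of $(1-\varepsilon')t^*+\varepsilon't_0$ is realizable and positive. At least one such table is kept. Hence some kept $P_t$ is in case 1.

Suppose the machine does not halt. Take a kept $t$ and any $Q\in\mathcal P(\mathcal H)$, and let $E=\Omega\cap\{R=\phi\}$. Under $P_t$, the attributes $(A,B,J,K,M)$ have law $\nu$. Hence

$$P_t(E)-Q(E)\ge(1-4\varepsilon')-(1/n+\varepsilon')\ge1-\varepsilon .$$

So every kept $P_t$ is in case 2.

A distinguishing algorithm, run on all kept histograms, would therefore decide halting. An algorithm that diverges outside the two cases does not escape this conclusion, since the runs can be interleaved.

Finally, $t_0+\lambda(t-t_0)$ is realizable for all small $\lambda>0$. A conditional independence of the corresponding distribution is a family of polynomial identities in $\lambda$. If it holds for all small $\lambda$, it holds at $\lambda=1$. ∎

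### Bounding the Effect

**Theorem 2.** *Let $S$ be binary and the other six attributes of $\mathcal H_S$ continuous. Fix any histogram $P\in\mathcal P(\mathcal H_S)$ and any $\varepsilon\in(0,1/4)$. No algorithm, given a decision tree $h$ that does not read $S$, distinguishes between:*

1. *$\Delta_{\rm cf}(h)\ge1-\varepsilon$ and $\Delta_{\rm int}(h)\ge1/2-\varepsilon$;*
2. *$\Delta_{\rm cf}(h)\le\varepsilon$ and $\Delta_{\rm int}(h)\le\varepsilon$.*

Here the graph and the data are both fixed, and only the predictor varies. The data may even factorize over the observed edges alone, and so give no sign of confounding.

*Proof.* Apply Proposition 1 with $\varepsilon'=\varepsilon/4$ and $n\ge4/\varepsilon$, and let $\phi$ be a listed target.

Divide each cell of $A$ into $|\mathcal A|$ equal intervals. Let $\bar A\in\mathcal A$ name the interval that contains $A$. Let $A'$ be the point of the same cell obtained by rescaling that interval to the whole cell. Split $B,M,R$ in the same way. Split $J$ into $(J',\bar J)$ by giving alternate binary digits of its remainder to each part, and likewise $K$.

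Under $P$, the barred variables are uniform, mutually independent, and independent of $S$ and the primed variables. The primed variables together with $S$ again have law $P$. Define the tree

$$h=\mathbf 1\{\bar R=\phi(\bar A,\bar B,\bar M)\}.$$

Then $P(\hat Y=1\mid S=s')=1/n$ for both values of $s'$.

Suppose the machine halts, and let $\phi$ and $t$ be as in part 1 of Proposition 1. Choose $s'$ with $P(S=s')\ge1/2$, and let $s=1-s'$. Generate $S$ and the primed variables by any SCM for $P$, absorbing the private noise of $S$ into $U_4$. Independently, generate $\bar A,\bar B,\bar J,\bar K,\bar M$ by a model that realizes $t$.

The mechanism of $R$ can compute the natural value of $S$ from $U_4$. If its input is $s$ while the natural value is $s'$, let $\bar R$ be the guess made in the realizing model. Otherwise let $\bar R$ be a fresh uniform label.

Without intervention, only the second branch is used, so the model generates $P$. Under intervention,

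$$P(\hat Y_{S\leftarrow s}=1\mid S=s')\ge1-\varepsilon',$$

while the other three probabilities of this form equal $1/n$. This gives case 1.

Suppose the machine does not halt. Take any SCM for $P$ and any $s,s'$. Conditioning on $S=s'$ changes only the law of $U_4$, which then acts as a private noise of $R_{S\leftarrow s}$. Absorb $A'$ into $U_1$ and $B'$ into $U_2$. Apply to $J$ and $K$ their distribution functions $F_J$ and $F_K$, which are invertible. The vector

$$(\bar A,\ \bar B,\ F_J(J),\ F_K(K),\ \bar M,\ \bar R_{S\leftarrow s})$$

now follows a model of the form (1). Its first five coordinates have law $\nu$, by the histogram property and because $J$ and $K$ are independent in $\mathcal H_S$. Proposition 1 gives

$$P(\hat Y_{S\leftarrow s}=1\mid S=s')\le1/n+2\varepsilon'\le\varepsilon .$$

All probabilities in Definition 2 therefore lie in $[0,\varepsilon]$, which gives case 2. A distinguishing algorithm would again decide halting. ∎

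The proof also applies with finite-valued $A,B,M,R$, all seven attributes independent and uniform, and $\hat Y$ added as an ordinary child of $A,B,M,R$. The data then determine the mechanism of $\hat Y$. So sharp bounds on the average effect of a binary treatment on a binary outcome cannot be computed from the observed distribution, on a fixed graph with only two continuous attributes.

Call a procedure *sound* if it may run forever but everything it reports is true. Convergent hierarchies of relaxations are procedures of this kind.

**Corollary 1.** *Fix $\varepsilon\in(0,1/4)$.*

1. *Every sound procedure for reporting $P\notin\mathcal P(\mathcal H)$ stays silent on some histogram at distance at least $1-\varepsilon$ from $\mathcal P(\mathcal H)$.*
2. *In the setting of Theorem 2, every sound procedure for reporting upper bounds on $\Delta_{\rm cf}$ never goes below $1-\varepsilon$ on some tree with $\Delta_{\rm cf}(h)\le\varepsilon$.*

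*Proof.* Otherwise, a machine would fail to halt exactly when the procedure eventually succeeds on all of the finitely many instances built from it. The non-halting machines would then be recursively enumerable. ∎

### The Number of Hidden Parents

Suppose each attribute has at most one hidden parent. A *district* is the set of children of one confounder, or a single attribute without a hidden parent. Form $\mathcal G^+$ by adding an edge $V'\to V$ between attributes whenever some directed path from $V'$ to $V$ has all its intermediate nodes continuous and in the district of $V$.

**Theorem 3.**

1. *If every attribute of $\mathcal G$ has at most one hidden parent, then a histogram is compatible with $\mathcal G$ if and only if its table of cells is compatible with $\mathcal G^+$. This can be decided by linear programming.*
2. *There is a fixed graph with seven attributes, three of them continuous and each with at most two hidden parents, on which the two cases of Theorem 1 cannot be distinguished.*

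Applied to the instrumental graph, part 1 gives a histogram version of the result of Gunsilius (2021).

*Proof.* (1) Give each district $D$ a single hidden variable $U_D$ that includes the private noises of its members.

Suppose a finite model on $\mathcal G^+$ generates the cells. Let the remainder of each continuous attribute encode the cells of its $\mathcal G^+$-parents, encrypted with a fresh one-time pad stored in $U_D$ and followed by fresh uniform digits. Its children in $D$ can decrypt this message. By induction, every attribute learns the cells of all its $\mathcal G^+$-parents and can run the finite model. The remainders are independent, uniform, and independent of the cells. So the histogram is compatible with $\mathcal G$.

Conversely, suppose an SCM on $\mathcal G$ generates the histogram. We use the district factorization of Tian and Pearl (2002), whose proof we recall for continuous attributes. Proceed in topological order. At $V_i\in D$, disintegrate the current conditional law of $U_D$ along the mechanism of $V_i$, and leave the other hidden variables unchanged. This produces kernels $\kappa_i(dv_i\mid v_{<i})$.

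The product of all these kernels is $P$. Their product over $i\in D$ is the law of $V_D$ when the attributes outside $D$ are held fixed. By positivity, $\kappa_i$ equals $P(dv_i\mid v_{<i})$ almost everywhere for the product of Lebesgue and counting measures. Hence, for almost every outside value, the cells of $D$ have law

$$\prod_{i\in D}P(c_i\mid c_{<i}).\tag{2}$$

Now let district $D$ ignore the remainders of outside attributes, and use fresh uniform remainders stored in $U_D$ instead. This preserves (2). Substitute the mechanisms of the continuous members of $D$ into one another. Each cell becomes a function of $U_D$ and of the cells of its $\mathcal G^+$-parents. The resulting finite model has district factors (2), whose product is the table of cells.

Finally, that table is compatible with $\mathcal G^+$ exactly when each factor (2) is a mixture of the finitely many deterministic response functions of its district. This is a linear feasibility problem, as in Balke and Pearl (1997).

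(2) In $\mathcal H$, delete $U_1\to R$. Add a continuous attribute $X$ with hidden parents $U_1,U_2$ and an edge $X\to R$. Marginalizing $X$ out of any model on this graph gives a model of the form (1).

Conversely, take a model on $\mathcal H$, and encode $U_1$ as a number in $[0,1)$. Add a uniform key to $U_2$, and let $X$ be $U_1$ plus the key modulo 1. Then $R$ can recover $U_1$, and $X$ is uniform and independent of the other attributes. Appending an independent uniform $X$ to the input therefore preserves both cases of Theorem 1. ∎

## Proof of Proposition 1

### Constructing the Targets

For $l\in[n]$, define on $\mathbb R^n$ the function

$$\psi_l(z)=\mathbf 1\{\arg\max_i z_i=l\}-1/n .$$

Under the standard Gaussian measure it has mean zero and $L^2$ norm at most 1. Fix the following constants, which depend only on $\varepsilon$ and $n$.

- Put $L=5/\varepsilon$ and $\eta=\varepsilon/(4nL^3)$.
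- Choose $r\ge1$ so that the Hermite expansion of each $\psi_l$ has norm at most $\eta$ above degree $r$. Put $\delta=(\eta/r)^2$.
- Choose $\theta>0$ with the following property. Draw a correlation with mean at least $1-\theta$, and then draw $n$ independent pairs of standard Gaussians with that correlation. The two coordinates attain their maxima at the same index with probability at least $1-\varepsilon/2$. Such a $\theta$ exists by continuity and Markov's inequality.

Take the game of Lemma 1 for this $\delta$, and let $m_0$ be its number of answers. Append to each answer a symbol from a set of size $\lceil1/\delta\rceil$, which the winning rule ignores. The value is unchanged. Let $[m]$ be the new answer set.

A *candidate* is a conditional distribution $p(a,b\mid x,y)$ with three properties:

- it is supported on winning pairs;
- the appended symbols are uniform and independent of each other and of the original answers;
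- the probabilities of the original answers are multiples of $1/\lceil m_0^2/\theta\rceil$.

There are finitely many candidates. Each satisfies $p(a\mid x,y)\le\delta$ and $p(b\mid x,y)\le\delta$.

Let $\mathcal A=\mathcal B=[k]\times\{\pm1\}^m$, and write $\alpha=(x,u)$ and $\beta=(y,v)$. Let $\mathcal E=[k]^2\times[m]^2$, and let $(e_{xyab})$ be the standard basis of $\mathbb R^{\mathcal E}$. For a candidate $p$, define the unit vectors

$$w_{\alpha\beta}=\sum_{a,b}\sqrt{p(a,b\mid x,y)}\;u_av_b\,e_{xyab}.\tag{3}$$

For $g=(g_1,\dots,g_n)\in(\mathbb R^{\mathcal E})^n$, put

$$\phi^*(\alpha,\beta,g)=\arg\max_l\ \langle w_{\alpha\beta},g_l\rangle .$$

Divide each coordinate of $g$ into intervals of equal standard Gaussian measure. Let $\mathcal M$ be the resulting set of boxes, and let $[g]$ be the box containing $g$. For a fine enough division, some target $\phi$ satisfies

$$\Pr\big(\phi(\alpha,\beta,[g])\ne\phi^*(\alpha,\beta,g)\big)<\eta\tag{4}$$

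when $\alpha,\beta$ are uniform and $g$ is standard Gaussian. This probability is a computable real, so such a division and target can be found by search. The algorithm lists one target for each candidate.

### The Halting Case

The value is 1, so some strategy for the original game loses with probability at most $\theta/2$. Let the players append uniform symbols, and let $q$ be the resulting answer distribution.

Since the value is 1, every question pair has a winning answer pair. Move the losing mass to such a pair and round. This gives a candidate $p$ with $\mathbb E_{x,y}\|p-q\|_1\le2\theta$. Since $\sqrt{pq}\ge\min(p,q)$,

$$\mathbb E_{x,y}\sum_{a,b}\sqrt{p(a,b\mid x,y)\,q(a,b\mid x,y)}\ge1-\theta.\tag{5}$$

Give each player an extra register $\mathbb C^{km}$ in state $|0\rangle$, and write $\tilde\xi$ for the enlarged state. Let $\Sigma$ be the cyclic shift of that register. Define the unitaries

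$$T_{x,u}=\Big(\sum_au_a\Pi^x_a\Big)\otimes\Sigma^x,\qquad T'_{y,v}=\Big(\sum_bv_b\Pi'^y_b\Big)\otimes\Sigma^y .$$

The vectors $(\Pi^x_a\otimes\Pi'^y_b)\xi\otimes|x,y\rangle$ are mutually orthogonal. Normalize the nonzero ones, and complete them to an orthonormal family $(\Phi_e)_{e\in\mathcal E}$. The enlarged space has enough dimensions for this. Then

$$(T_\alpha\otimes T'_\beta)\tilde\xi=\sum_{a,b}\sqrt{q(a,b\mid x,y)}\;u_av_b\,\Phi_{xyab}.\tag{6}$$

We now define a classical SCM on $\mathcal H$.

- $A$ and $B$ are uniform.
- $U_1=O_1$ and $U_2=O_2$ are Haar-distributed unitaries on the two players' spaces.
- $U_3=(\Gamma_1,\dots,\Gamma_n)$ consists of independent standard Gaussian vectors in the joint space, viewed as a real Euclidean space with inner product $\operatorname{Re}\langle\cdot,\cdot\rangle$.
- $J$ encodes $O_1T_A^{-1}$ and $K$ encodes $O_2T_B'^{-1}$. The encoding is a measure isomorphism from Haar measure to the uniform law on $[0,1)$.
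- $M=[g]$ and $R=\arg\max_l z_l$, where

$$g_{l,e}=\operatorname{Re}\big\langle(O_1T_A^{-1}\otimes O_2T_B'^{-1})\Phi_e,\ \Gamma_l\big\rangle,\qquad z_l=\operatorname{Re}\big\langle(O_1\otimes O_2)\tilde\xi,\ \Gamma_l\big\rangle .$$

Thus $M$ is a function of $(J,K,U_3)$ and $R$ is a function of $(U_1,U_2,U_3)$, as (1) requires.

Condition on $(A,B,O_1,O_2)$. The pairs $(g_l,z_l)$ are independent and jointly Gaussian. Both $g_l$ and $z_l$ are standard, and

$$\operatorname{Cov}(g_{l,e},z_l)=\operatorname{Re}\big\langle\Phi_e,(T_A\otimes T'_B)\tilde\xi\big\rangle .$$

This conditional law does not depend on $(O_1,O_2)$. By invariance of Haar measure, $(J,K)$ is uniform and independent of $(A,B)$. Hence $(J,K)$ is independent of $(A,B,M,R)$. Also, $M$ and $R$ are each uniform given $(A,B)$. So the model generates $P_t$ for some table $t$.

By (3) and (6), the conditional correlation of $z_l$ with $\langle w_{AB},g_l\rangle$ is $\sum_{a,b}\sqrt{pq}$. By (5) and the choice of $\theta$, we have $R=\phi^*$ with probability at least $1-\varepsilon/2$. By (4), $R=\phi$ with probability at least $1-\varepsilon$. This proves part 1.

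### The Non-Halting Case

Now the value is at most $\delta$. For $\sigma\subseteq[m]$, write $u_\sigma=\prod_{a\in\sigma}u_a$. Let $\mathcal W_{xy}$ be the set of pairs $(\sigma,\tau)$ such that $|\sigma|,|\tau|\le r$ and $\sigma\times\tau$ contains a winning pair for $(x,y)$. Call a family of vectors $(F_{\alpha\beta})$ *decodable* if it has the form

$$F_{\alpha\beta}=\sum_{(\sigma,\tau)\in\mathcal W_{xy}}u_\sigma v_\tau\,F_{xy\sigma\tau}.$$

**Lemma 3.** *Let $T_\alpha:H_1\to H_1'$ and $T'_\beta:H_2\to H_2'$ be contractions between Hilbert spaces. Let $f\in H_1\otimes H_2$, and let $(F_{\alpha\beta})$ be a decodable family in $H_1'\otimes H_2'$. Then*

$$\big|\mathbb E_{\alpha,\beta}\langle F_{\alpha\beta},(T_\alpha\otimes T'_\beta)f\rangle\big|\le r\sqrt\delta\;\|f\|\,\big(\mathbb E_{\alpha,\beta}\|F_{\alpha\beta}\|^2\big)^{1/2}.$$

*Proof.* Assume $\|f\|=1$, and complexify the spaces if necessary. Put $\hat T_{x\sigma}=\mathbb E_u[u_\sigma T_{x,u}]$, and define $\hat T'_{y\tau}$ likewise. By Parseval's identity,

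$$\sum_\sigma\hat T_{x\sigma}^*\hat T_{x\sigma}=\mathbb E_u\,T_{x,u}^*T_{x,u}\le I .$$

So the operators $\hat T_{x\sigma}^*\hat T_{x\sigma}$ form a measurement once a failure outcome is added. The same holds for the second player.

Let the players share $f$, perform these measurements, and answer with uniform elements of $\sigma$ and $\tau$. They answer arbitrarily on failure or on the empty set. If $(\sigma,\tau)\in\mathcal W_{xy}$, they win with probability at least $r^{-2}$. Therefore

$$\mathbb E_{x,y}\sum_{(\sigma,\tau)\in\mathcal W_{xy}}\|(\hat T_{x\sigma}\otimes\hat T'_{y\tau})f\|^2\le r^2\delta .$$

The expectation in the lemma equals $\mathbb E_{x,y}\sum_{\mathcal W_{xy}}\langle F_{xy\sigma\tau},(\hat T_{x\sigma}\otimes\hat T'_{y\tau})f\rangle$. Apply Cauchy–Schwarz, and then Parseval's identity for $F$. ∎

Fix a candidate. For a family of functions $F_{\alpha\beta}(g)$, write $\|F\|^2=\mathbb E_{\alpha,\beta}\mathbb E_gF_{\alpha\beta}(g)^2$, with $g$ standard Gaussian. Define

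$$\Psi^l_{\alpha\beta}(g)=\mathbf 1\{\phi^*(\alpha,\beta,g)=l\}-1/n=\psi_l\big(\langle w_{\alpha\beta},g_1\rangle,\dots,\langle w_{\alpha\beta},g_n\rangle\big).$$

**Lemma 4.** *For each $l$ there is a decodable family $F^l$ with $\|F^l\|\le1$ and $\|\Psi^l-F^l\|\le\sqrt2\,\eta$.*

*Proof.* Let $I_i$ be the normalized Wiener–Itô isometry from symmetric $i$-tensors over $\mathbb R^n\otimes\mathbb R^{\mathcal E}$ onto the degree-$i$ Hermite polynomials in $g$ (Janson 1997, Chapter 4). Let $s_i$ be the symmetric tensor over $\mathbb R^n$ that represents the degree-$i$ part of $\psi_l$. Since $w_{\alpha\beta}$ is a unit vector and $\psi_l$ has mean zero,

$$\Psi^l_{\alpha\beta}=\sum_{i\ge1}I_i\big(s_i\otimes w_{\alpha\beta}^{\otimes i}\big),\qquad\sum_i\|s_i\|^2\le1,\qquad\sum_{i>r}\|s_i\|^2\le\eta^2 .$$

Expand $w_{\alpha\beta}^{\otimes i}$ using (3). Its orthogonal terms are indexed by sequences $(a_1,b_1),\dots,(a_i,b_i)$, and have squared norms $\prod_jp(a_j,b_j\mid x,y)$.

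Delete the terms in which two of the $a_j$ coincide or two of the $b_j$ coincide. Call the remaining symmetric tensor $\bar w_{\alpha\beta,i}$. The marginals of $p$ are at most $\delta$, so the deleted terms have total squared norm at most $2\binom i2\delta\le i^2\delta$.

Each remaining nonzero term depends on $(u,v)$ only through the factor $u_\sigma v_\tau$, where $\sigma=\{a_1,\dots,a_i\}$ and $\tau=\{b_1,\dots,b_i\}$. The pair $(a_1,b_1)$ wins, because $p$ is supported on winning pairs. Hence

$$F^l_{\alpha\beta}=\sum_{i=1}^rI_i\big(s_i\otimes\bar w_{\alpha\beta,i}\big)$$

is decodable. Moreover, $\|F^l\|\le1$ and $\|\Psi^l-F^l\|^2\le\eta^2+r^2\delta=2\eta^2$. ∎

Now take any model of the form (1), with observed law $Q$.

**Step 1: Define $\Omega$.** By the Hahn decomposition, any probability measure is at most $L$ times a given reference probability measure outside a set of reference measure at most $1/L$. Apply this to the laws of $A$ and of $(A,J)$. We obtain a set $\Omega_1$ of pairs $(\alpha,j)$, of uniform measure at least $1-2/L$, such that:

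- $Q(A=\alpha)\le L/|\mathcal A|$ for every $\alpha$ that occurs in $\Omega_1$;
- on $\Omega_1$, the law of $(A,J)$ is at most $L$ times the uniform law.

Define $\Omega_2$ in the same way for $(B,K)$. Let

$$\Omega_3=\{(j,j',c):\Pr(f_M(j,j',U_3)=c)\le L/|\mathcal M|\},$$

which has uniform measure at least $1-1/L$. Let $\Omega$ be the event that $(A,J)\in\Omega_1$, $(B,K)\in\Omega_2$ and $(J,K,M)\in\Omega_3$. Then $\nu(\Omega)\ge1-5/L=1-\varepsilon$. On $\Omega$, the law of $(A,B,J,K,M)$ is at most $L^3\nu$.

Using extra noise appended to $U_3$, draw $g$ from the standard Gaussian law conditioned on the box $M$. Then $g=g(J,K,U_3)$, and (4) gives

$$Q(\Omega,\ \phi\ne\phi^*)\le L^3\eta.\tag{7}$$

**Step 2: Extract the operators.** Write $J_\alpha=f_J(\alpha,U_1)$. Define $T_\alpha$, from $L^2$ of the law of $U_1$ to $L^2[0,1)$, by

$$\langle\zeta',T_\alpha\zeta\rangle=|\mathcal A|\,Q(A=\alpha)\ \mathbb E\big[\mathbf 1_{\Omega_1}(\alpha,J_\alpha)\,\zeta'(J_\alpha)\,\zeta(U_1)\big].$$

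The second property of $\Omega_1$ gives

$$|\mathcal A|\,Q(A=\alpha)\,\mathbb E\big[\mathbf 1_{\Omega_1}(\alpha,J_\alpha)\,\zeta'(J_\alpha)^2\big]\le L\|\zeta'\|^2 .$$

Together with the first property and Cauchy–Schwarz, this yields $\|T_\alpha\|\le L$. Define $T'_\beta$ in the same way.

For a family $F$, put

$$\Lambda_l(F)=\mathbb E_Q\big[\mathbf 1_\Omega\,\mathbf 1\{R=l\}\,F_{AB}(g)\big].$$

For each value $\omega$ of $U_3$, let

$$f^\omega=\mathbf 1\{f_R(\cdot,\cdot,\omega)=l\},\qquad\tilde F^\omega_{\alpha\beta}(j,j')=\mathbf 1_{\Omega_3}\big(j,j',f_M(j,j',\omega)\big)\,F_{\alpha\beta}\big(g(j,j',\omega)\big).$$

The triples $(A,U_1,J)$ and $(B,U_2,K)$ are independent of each other and of $U_3$. Therefore

$$\Lambda_l(F)=\mathbb E_\omega\,\mathbb E_{\alpha,\beta}\big\langle\tilde F^\omega_{\alpha\beta},(T_\alpha\otimes T'_\beta)f^\omega\big\rangle ,$$

with $\alpha,\beta$ uniform. The underlying identity between expectations and inner products holds for product functions by independence, and extends by linearity and continuity.

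We have $\|f^\omega\|\le1$. The definition of $\Omega_3$ gives $\mathbb E_\omega\mathbb E_{\alpha,\beta}\|\tilde F^\omega_{\alpha\beta}\|^2\le L\|F\|^2$. Thus every family satisfies

$$|\Lambda_l(F)|\le L^{5/2}\|F\|.\tag{8}$$

The functions $f_M$ and $g$ do not take $\alpha$ or $\beta$ as arguments. So if $F$ is decodable, then $\tilde F^\omega$ is decodable too. In that case Lemma 3, applied to $T_\alpha/L$ and $T'_\beta/L$, gives

$$|\Lambda_l(F)|\le L^{5/2}\,r\sqrt\delta\,\|F\|=L^{5/2}\eta\,\|F\|.\tag{9}$$

**Step 3: Combine the estimates.** Apply (9) to the family $F^l$ of Lemma 4, and apply (8) to $\Psi^l-F^l$. This gives

$$Q(\Omega,\ R=\phi^*)=\frac{Q(\Omega)}n+\sum_{l=1}^n\Lambda_l(\Psi^l)\le\frac1n+(1+\sqrt2)\,nL^{5/2}\eta .$$

Adding (7), we obtain

$$Q(\Omega,\ R=\phi)\le1/n+4nL^3\eta=1/n+\varepsilon .$$

This proves part 2 and completes the proof of Proposition 1. ∎

## Conclusion

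With hidden confounders and continuous attributes, no general algorithm can decide which causal graphs fit the data, or compute sharp fairness bounds on a given graph. Both failures occur on small fixed graphs and for exactly known histograms. A general method in this setting must therefore restrict the graph, restrict the mechanisms, or accept that it will sometimes report nearly maximal unfairness for a predictor that is nearly fair in every compatible model.

These are worst-case results for unrestricted measurable mechanisms. They do not cover models without hidden confounders, including the CPDAG setting of Su et al. (2026). They also do not cover finite domains, or mechanisms with a known smoothness bound. We leave open whether one continuous attribute already causes undecidability, and exactly which graphs beyond those of Theorem 3(1) are decidable.
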